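# Replica symmetry in coloured perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coloured perceptrons of Bollé and Kozłowski each type of coupling is normalized separately. The storage problem is therefore not convex, and replica symmetry was reported to be broken. We prove that for two colours the capacity of both models is given exactly, at every stability $\kappa\ge0$, by a replica-symmetric formula with one order parameter per type. At $\kappa=0$ it equals $4\pi/(\pi+3\arccos\frac13)=1.8387$ for model I and $2.284$ for model II. For model I the formula remains exact for any number $k$ of colours. For model II with delocalized couplings it is strictly too large for all large $k$, although its leading term $k/(2\ln k)$ is correct.

## I. Introduction

The spherical perceptron stores two random bits per coupling [1,2], and Gardner's replica-symmetric (RS) formula for its capacity has been proved for all stabilities $\kappa\ge0$ [3,4]. These proofs use convexity, as do the exact versions of Gordon's inequality for several coupling vectors [5,6]. For a single coupling vector, convexity and the stability of the RS solution at capacity are lost at the same point, $\kappa=0$ [7].

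Bollé and Kozłowski [8] introduced two perceptrons with Ashkin-Teller neurons and three separately normalized coupling vectors. They argued that the space of solutions can be disconnected. At $\kappa=0$ they obtained RS capacities of $1.92$ (model I) and $2.74$ (model II), which one step of replica symmetry breaking lowered to $1.83$ and $2.28$. Their simulations gave $1.78$ and $2.26$.

We ask whether separate normalization really breaks replica symmetry, and whether the answer depends on the number of colours. With several spheres, losing convexity and losing replica symmetry turn out to be different things. In the two-colour model II at $\kappa=0$, one spherical constraint has a negative Lagrange multiplier, so the convex theory does not apply. Nevertheless, we prove that an RS formula is exact, for the original binary patterns. With many colours the same formula fails.

Our tools have the following origins.

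- The upper bound is Gordon's inequality, applied to perceptrons by Stojnic [4] and put in transport form by Montanari and Zhou [9].
- The lower bound uses Bolthausen's observation [10] that a TAP iteration converges under the de Almeida-Thouless condition. The closest later uses are to projections of Gaussian data [9] and to multi-species spherical spin glasses [11].
- We pass to binary patterns by Lindeberg's method, as in [12], and remove the last errors in the manner of Kim and Roche [13].
- The failure of the formula is proved by counting saturated constraints, an idea from the theory of jamming [7].

Recent results on non-convex problems include a variational formula for the free energy of the ordinary spherical perceptron [14], and the capacity of a rank-constrained memory with a diverging number of outputs [15]. They concern other models and do not give the capacities found here.

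Section II defines the models. Section III gives general criteria for the validity and the failure of the RS formula. These are applied to two colours in Sec. IV and to many colours in Sec. V. Section VI lists what remains open, and two appendices hold the comparison estimates and some integrals.

## II. The models

There are $k\ge2$ colours, $N$ sites and $p$ patterns. The inputs $\xi^\mu_{ij}$ and outputs $\xi^\mu_{0j}$, $j=1,\dots,k$, are independent uniform signs. Each of the $n=2^k-1$ non-empty sets $S$ of colours, which we call *types*, carries a unit vector $J_S\in\mathbb R^N$. Put

$$x^\mu_{iS}=\prod_{j\in S}\xi^\mu_{0j}\xi^\mu_{ij},\qquad h^\mu_S=\sum_iJ_{iS}\,x^\mu_{iS}.$$

We write $X_S$ for the $p\times N$ matrix $(x^\mu_{iS})$. The vectors $x_i^\mu\in\{\pm1\}^n$ are independent, but their components are only pairwise independent.

Pattern $\mu$ is stable against flipping the set $T$ of output colours if

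$$\lambda^\mu_T=\sum_{S:\ |S\cap T|\text{ odd}}h_S^\mu>\kappa .\tag{1}$$

Model I requires (1) for all non-empty $T$, and model II requires it only for $|T|=1$. For $k=2$ these are the models of [8].

We write $\lambda=Ah$ and $K_\kappa=\{h:\ (Ah)_T\ge\kappa\text{ for all }T\}$. In both models

$$AA^{\mathsf T}=2^{k-2}(I+\mathbf 1\mathbf 1^{\mathsf T}),\tag{2}$$

so the rows of $A$ are linearly independent.

We let $N\to\infty$ with $p/N\to\beta$ and with $k$ and $\kappa\ge0$ fixed. The loading in bits per coupling is $\alpha=k\beta/n$. A *solution* is a set of couplings that stores all patterns. The capacity is $\alpha_c$ if, with probability tending to one (w.h.p.), a solution exists for $\alpha<\alpha_c$ and none exists for $\alpha>\alpha_c$.

Couplings are *$\delta$-spread* if all $|J_{iS}|\le\delta$. Replica calculations implicitly take $\delta$ small when they treat the fields as Gaussian. Throughout, $C$ denotes constants independent of $N$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

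## III. The maximal capacity

### A. The replica-symmetric formula

Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and let $\theta$ range over probability vectors on the types. Define

$$\psi(\theta)=\mathbb E\min_{g+v\in K_\kappa}\sum_S\theta_Sv_S^2,\qquad \Delta=\max_\theta\psi(\theta),\qquad \alpha_{RS}=\frac{k}{n\Delta}.\tag{3}$$

This is what Gardner's method gives when the overlaps $q_S$ tend to one at different rates, with $\theta_S\propto1/(1-q_S)$. We take (3) as a definition.

The function $\psi$ is concave. For positive $\theta$ the minimizer $v=v(g)$ is unique, and $\partial\psi/\partial\theta_S=\mathbb Ev_S^2$.

In model I the group $GL(k,\mathbb F_2)$ permutes the types transitively and preserves $K_\kappa$, so the uniform $\theta$ is a maximizer. In model II there is a maximizer that depends only on $|S|$. It is positive, because $\psi=0$ if all sets of one size have weight zero. We fix these maximizers. Stationarity gives

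$$\mathbb Ev_S^2=\Delta\quad\text{for all }S.\tag{4}$$

With $\Theta=\operatorname{diag}\theta$, the Kuhn-Tucker conditions read $\Theta v=A^{\mathsf T}u$. Here $u\ge0$ is supported on the constraints saturated by $g+v$. The map $v$ is Lipschitz and piecewise affine, and almost everywhere

$$\nabla v=-\Theta^{-1/2}P\,\Theta^{1/2},$$

where $P=P(g)$ is the orthogonal projection onto the span of the saturated rows of $A\Theta^{-1/2}$. We introduce

$$\Lambda_S=\Delta-\mathbb EP_{SS},\qquad B_{SS'}=\mathbb EP_{SS'}^2,\qquad R=\frac{\lambda_{\max}(B)}{\Delta},\qquad \Gamma=\frac{\mathbb E\operatorname{tr}P}{n\Delta}.$$

Up to a positive factor, $\Lambda_S$ is the RS Lagrange multiplier of the constraint $|J_S|=1$. Replacing spheres by balls, as the convex theory does, requires all $\Lambda_S\ge0$. The inequality $R\le1$ is the de Almeida-Thouless condition. Finally, $\Gamma$ is the predicted number of saturated constraints per coupling.

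The row sums of $B$ are $\mathbb EP_{SS}$, so

$$\Gamma\le R\le\max_S\mathbb EP_{SS}/\Delta.\tag{5}$$

Integration by parts gives $\mathbb Eg_Sv_S=-\mathbb EP_{SS}$. Hence $\Lambda_S=\mathbb Ev_S(g_S+v_S)$, and

$$\sum_S\theta_S\Lambda_S=\kappa\,\mathbb E\sum_Tu_T\ge0.\tag{6}$$

**Theorem 1.** *The following hold in both models, for all $k\ge2$ and $\kappa\ge0$.*

*(a) If $\alpha<\alpha_{RS}/\max(1,R)$, then for every $\delta>0$ there is w.h.p. a $\delta$-spread solution.*

*(b) If $\alpha>\alpha_{RS}$, then for some $\delta>0$ there is w.h.p. no $\delta$-spread solution. If moreover all $\Lambda_S\ge0$, there is w.h.p. no solution at all.*

*(c) If $\Gamma>1$, there are $\alpha<\alpha_{RS}$ and $\delta>0$ for which there is w.h.p. no $\delta$-spread solution.*

In model I all $\Lambda_S$ are equal. They are non-negative by (6), so $R\le1$ by (5). Therefore **model I has $\alpha_c=\alpha_{RS}$ for every $k$ and $\kappa$.**

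The proof of Theorem 1 uses two lemmas, proved in Appendix A. A *test function* is a bounded $\ell:\mathbb R^n\to\mathbb R$ with three bounded derivatives. Its energy is $E_\ell(J)=p^{-1}\sum_\mu\ell(h^\mu)$.

**Lemma 1.** *Let $I$ be a set of sites. Let $\mathcal J$ be a set of couplings with $|J_{iS}|\le\delta$ for $i\notin I$, and put $e=\inf_{\mathcal J}E_\ell$. Replacing the $x_i^\mu$ with $i\notin I$ by independent standard Gaussian vectors changes $\mathbb Ee$ by an amount that tends to zero with $\delta$, uniformly in $N$, $I$ and $\mathcal J$. Moreover, $\mathbb P(|e-\mathbb Ee|>t)\le2\exp(-pt^2/C)$.*

Let $\mathcal M_\beta$ be the set of laws of random vectors

$$h_S=Z_S+\rho_Sg_S+w_S,\qquad 0\le\rho_S\le1,\qquad \mathbb Ew_S^2\le\rho_S^2/\beta.\tag{7}$$

Here $Z$ is independent of $g$. Its law is a weak limit of laws of finite sums $(\sum_ia_{iS}x_{iS})_S$, and $\mathbb EZ_S^2=1-\rho_S^2$. It represents the field of a few large couplings. The vector $w$ may depend arbitrarily on $Z$ and $g$.

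Let $\mathcal M^0_\beta$ be the subset with $\rho=\mathbf 1$ and $Z=0$. Both sets are weakly compact, since the $Z_S$ are uniformly sub-Gaussian and $w$ is bounded in $L^2$.

**Lemma 2.** *For every test function $\ell$ and every $\epsilon>0$, w.h.p. all couplings satisfy $E_\ell\ge\min_{\mathcal M_\beta}\mathbb E\ell-\epsilon$. For small enough $\delta$, w.h.p. all $\delta$-spread couplings satisfy $E_\ell\ge\min_{\mathcal M^0_\beta}\mathbb E\ell-\epsilon$.*

### B. Construction of solutions

We prove Theorem 1(a). The hypothesis is $\beta\Delta\max(1,R)<1$. Since this inequality is strict, we may hold $\eta N$ further sites in reserve, for a small $\eta>0$.

Put $w(g)=v(g)+3\epsilon\mathbf 1$, so that $g+w(g)\in K_{\kappa+3\epsilon}$. Choose $\epsilon>0$ so small that $a_S^2=1-\beta\mathbb Ew_S^2$ is positive for all $S$, and take $a_S>0$.

*Gaussian patterns.* Suppose first that the $X_S$ are independent standard Gaussian matrices. Start from $J_S^0=N^{-1/2}(1,\dots,1)$ and $g^0_S=X_SJ^0_S$, and iterate

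$$J_S^{t+1}=\frac1NX_S^{\mathsf T}w_S(g^t)+\beta\,\mathbb EP_{SS}\,J_S^t+a_SJ^0_S,\qquad g_S^{t+1}=X_SJ_S^{t+1}-w_S(g^t).\tag{8}$$

The function $w$ acts on each pattern separately.

This is vector-valued approximate message passing, with Lipschitz non-linearities, for the $p\times nN$ matrix $(X_S)_S$. The state evolution theorem [16] gives the following limits in probability at each fixed $t\ge1$. We have $|J_S^t|\to1$. The empirical law of $(g^{t-1},g^t)$ converges, together with its second moments, to that of two standard Gaussian vectors with cross-covariance $\operatorname{diag}q^t$, where

$$q_S^1=a_S,\qquad q^{t+1}_S=a_S^2+\beta\,\mathbb E\,w_S(g^{t-1})w_S(g^t).$$

Expand $w_S$ in Hermite polynomials and use $1-\prod q_{S'}^{m_{S'}}\le\sum m_{S'}(1-q_{S'})$. This gives

$$1-q_S^{t+1}\le\beta\sum_{S'}\mathbb E(\partial_{S'}w_S)^2\,(1-q^t_{S'}).$$

The matrix on the right is $\beta\Theta^{-1}B\Theta$, whose spectral radius is $\beta\Delta R<1$. Hence $q^t\to\mathbf 1$. By (8), the fields of $J^{t+1}$ lie within $|g^{t+1}-g^t|$ of $K_{\kappa+3\epsilon}$.

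Choose a test function $0\le\ell\le1$ that vanishes on $K_{\kappa+3\epsilon}$ and equals one outside $K_{\kappa+2\epsilon}$. We have shown that $\mathbb E\min E_\ell\to0$. Multiplying each $X_S$ on the right by an independent random rotation preserves its law. The same limit therefore holds for the minimum over $\delta$-spread couplings.

*Binary patterns.* By Lemma 1 this remains true for the binary patterns if $\delta\to0$ slowly enough. Draw $J$ from a sufficiently fine deterministic net of the $\delta$-spread couplings, with weights proportional to $e^{-bpE_\ell}$. For $b=b(N)$ large enough, $\mathbb EE_\ell(J)\to0$.

Define the deficits $d_\mu=\max_T(\kappa+2\epsilon-\lambda_T^\mu)_+$. Where $d_\mu>0$, the function $\ell(h^\mu)$ takes its maximal value. The probability of such a $J$ is therefore at most its probability under the Gibbs measure with pattern $\mu$ removed. That measure is independent of pattern $\mu$, so $\mathbb Ed_\mu^4\le C$. By the Cauchy-Schwarz inequality, $m_0=p^{-1}\sum_\mu d_\mu^2$ has expectation $o(1)$.

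*Removing the deficits.* At stage $t=0,1,\dots$, measure the deficits from the level $\kappa+\epsilon(1+2^{-t})$, and let $m_t$ be their mean square. On $N_t=\lfloor2^{-t-2}\eta N\rfloor$ unused reserve sites, set

$$J_{iS}=N_t^{-1}\sum_\mu d_\mu x_{iS}^\mu .$$

This adds $d_\mu+\chi^\mu_S$ to $h_S^\mu$. Conditionally on the past, $\chi_S^\mu$ is a weighted sum of independent signs with variance at most $pm_t/N_t$.

The next deficit is at most $(\sum_S|\chi_S^\mu|-\epsilon2^{-t-1})_+$. Since $(z-y)_+^2\le z^6/y^4$, the conditional expectation of $m_{t+1}$ is at most $C\,128^tm_t^3$.

Choose $s=o(1)$ with $m_0\le s$ w.h.p. By Markov's inequality, $m_t\le s^{2^t}$ at every stage, except with probability $o(1)+C\sum_t128^ts^{2^t}=o(1)$. At some stage with $2^t=O(\ln N)$ we reach $pm_t\le\epsilon^2/4$. All aligning fields $\lambda_T^\mu$ are then at least $\kappa+\epsilon/2$.

Stage $t$ adds $pm_t/N_t$ to $|J_S|^2$ in conditional expectation, so the total addition is $o(1)$ w.h.p. We equalize the $n$ norms with couplings of size $o(1)$ on one last site, which changes every field by $o(1)$. Dividing by the common norm $1+o(1)$ gives a solution. ∎

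### C. The upper bound

We prove Theorem 1(b). Let $\beta\Delta>1$, and let $\ell_0\ge0$ be a test function that vanishes exactly on $K_\kappa$. By Lemma 2 and compactness, it suffices to show that no law in $\mathcal M_\beta^0$, respectively $\mathcal M_\beta$, is supported in $K_\kappa$.

Suppose that the law of (7) is so supported. Then $\rho\ne0$, since otherwise $AZ$ would be non-negative with mean zero and positive variance.

Let $f=f(Z)\ge0$ have mean one. Multiply the inequality $\langle\Theta v(g),h\rangle=\langle u,Ah\rangle\ge\kappa\sum_Tu_T$ by $f$ and average. By (4), (6) and the Cauchy-Schwarz inequality,

$$\sum_S\theta_S\Lambda_S\le\sum_S\theta_S\Big[\mathbb Ev_S\,\mathbb E(fZ_S)-\rho_S\mathbb EP_{SS}+\rho_S\|f\|_2\sqrt{\Delta/\beta}\Big].$$

Since $\sqrt{\Delta/\beta}<\Delta$, this implies

$$\sum_S\theta_S\Lambda_S(1-\rho_S)<\sum_S\theta_S\,\mathbb Ev_S\,\mathbb E(fZ_S)+(\|f\|_2-1)\Delta.\tag{9}$$

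For $f=1$ the right-hand side vanishes. This is a contradiction if $\rho=\mathbf 1$ or if all $\Lambda_S\ge0$. ∎

### D. Failure of the formula

We prove Theorem 1(c). Fix $1<\Gamma'<\Gamma$ and consider $\beta\le1/\Delta$.

For Gaussian patterns and small $\epsilon$, w.h.p. no couplings have $m=\lceil\Gamma'nN\rceil$ aligning fields within $\epsilon$ of $\kappa$. To see this, take an $\epsilon$-net of at most $(3/\epsilon)^{nN}$ couplings, and work on the event that all $\|X_S\|\le C\sqrt N$. At the nearest net point, the $m$ fields would lie in a fixed ball of radius $C\epsilon\sqrt N$. By (2) their covariance is at least the identity, so this has probability at most $(C\epsilon)^m$. The union bound $2^{np}(3/\epsilon)^{nN}(C\epsilon)^m$ tends to zero for small $\epsilon$.

Put

$$\varphi(h)=\sum_T\chi\big(((Ah)_T-\kappa)/\epsilon\big),$$

where $0\le\chi\le1$ is smooth, is supported in $[-1,1]$, and has $\chi(0)=1$. Apply Lemma 1 to $-\varphi$. For binary patterns, w.h.p. all $\delta$-spread couplings have $E_\varphi\le\Gamma'n/\beta$, up to an error that vanishes with $\delta$.

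On the other hand, the only law in $\mathcal M^0_{1/\Delta}$ supported in $K_\kappa$ is that of $g+v(g)$. Indeed, $g+w\in K_\kappa$ and $\mathbb E\sum\theta_Sw_S^2\le\Delta$ force $w=v(g)$. Under this law,

$$\mathbb E\varphi\ge\mathbb E\operatorname{tr}P=\Gamma n\Delta .$$

By compactness there are $M<\infty$ and $\beta<1/\Delta$ such that

$$\min_{\mathcal M_\beta^0}\mathbb E(\varphi+M\ell_0)>\Gamma'n/\beta .$$

A solution has $E_{\ell_0}=0$. For small $\delta$, a $\delta$-spread solution would therefore contradict Lemma 2. ∎

## IV. Two colours

**Theorem 2.** *For $k=2$ and every $\kappa\ge0$, both models have $\alpha_c=\alpha_{RS}$, with no assumption that the couplings are spread. At $\kappa=0$,*

$$\alpha_c^{\rm I}=\frac{4\pi}{\pi+3\arccos\frac13}\approx1.8387,\qquad \alpha_c^{\rm II}\approx2.284 .$$

Label the types $\{1\},\{2\},\{1,2\}$ by $1,2,3$. Let $\pi_j$ be the probability that exactly $j$ constraints are saturated.

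For model I only the value at $\kappa=0$ remains to be found. The three rows of $A$ meet at angles $\pi/3$, so

$$\pi_0=\pi_2=\tfrac14,\qquad \pi_3=\frac{3\arccos\frac13-\pi}{4\pi}.$$

By (6), $3\Delta=\mathbb E\operatorname{tr}P=1+2\pi_3$, which gives the stated value. The rest of this section treats model II.

### A. The sign of the multipliers

Write $\theta=(x,x,1)/(1+2x)$. For any $x>0$, the minimizer in (3) satisfies $v_1,v_2\ge0$ and $v_3=x(v_1+v_2)$. Put

$$\Sigma=2\kappa-g_1-g_2-2g_3,\qquad D=g_2-g_1,\qquad a=\tfrac12(\Sigma+|D|).$$

Solving the Kuhn-Tucker conditions for $U=v_1+v_2$ and $W=|v_1-v_2|$ gives

$$U=\max\Big\{\frac{\Sigma}{1+2x},\frac a{1+x},0\Big\},\qquad W=\min\{U,|D|\}.$$

Define

$$\omega(\kappa,x)=\frac{\mathbb EW^2}{\mathbb EU^2},\qquad\zeta(\kappa,x)=\frac{\mathbb E\,W(|D|-W)}{\mathbb EU^2}.$$

Then $\mathbb Ev_3^2-\mathbb Ev_1^2=\frac14(4x^2-1-\omega)\mathbb EU^2$. Formula (3) therefore becomes

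$$\alpha_{RS}=\frac{2}{3x^2\,\mathbb EU^2},\qquad\text{where }\ 4x^2-1=\omega(\kappa,x).\tag{10}$$

We need two monotonicity properties.

First, $\omega$ and $\zeta$ are largest at $\kappa=0$. Write $(\Sigma,D)=(\sqrt6\,r\cos\phi,\sqrt2\,r\sin\phi)$. The two ratios are the averages of $\min(1,|D|/U)^2$ and $(|D|/U-1)_+$ under the law weighted by $U^2$. Both functions increase with $|\phi|$. Passing from stability $0$ to $\kappa$ multiplies the weighted density of $\phi$ by a constant times

$$\int_0^\infty r^3\exp\big(-r^2/2+2\kappa r\cos\phi/\sqrt6\big)\,dr,$$

which decreases with $|\phi|$. Chebyshev's association inequality gives the claim.

Second, $\zeta$ increases with $x$. Indeed, $(1+x)U$ decreases with $x$, whereas

$$(1+x)^2W(|D|-W)=a_+\big((1+x)|D|-a_+\big)_+$$

increases.

At $x_1=0.628$ the closed formulas of Appendix B give

$$\omega(0,x_1)<0.572<4x_1^2-1,\qquad\zeta(0,x_1)<0.371<1-x_1.\tag{11}$$

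Thus $\mathbb Ev_3^2>\mathbb Ev_1^2$ at $x_1$, for every $\kappa$. By concavity of $\psi$, the maximizer has a larger $\theta_3$, that is, $x<x_1$. By (10) it has $x\ge\frac12$. From now on $x$ denotes this maximizer.

We have $4\Lambda_1=\mathbb E[U^2+W^2+U(g_1+g_2)-W|D|]$. We also have

$$\mathbb E[g_1+g_2\mid\Sigma,D]=\frac{2\kappa-\Sigma}3,\qquad U\Sigma+W|D|=(1+2x)U^2+W^2 .$$

Combining these identities with (11) and the two monotonicity properties gives

$$6\Lambda_1=(1-x-\zeta)\,\mathbb EU^2+\kappa\,\mathbb EU>0 .$$

Equation (6) gives $\Lambda_3\ge-2x\Lambda_1$, with equality at $\kappa=0$. Hence $\Lambda_3<0$ at $\kappa=0$. Its value there is small, about $-6\times10^{-4}$, but it puts the model outside the convex theory.

If $\Lambda_3\ge0$, Theorem 1 and (5) already give the result. We therefore assume $\Lambda_3<0$ below.

### B. Stability

If only the first constraint is saturated, then

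$$P_{11}=\frac1{1+x},\qquad P_{22}=0,\qquad P_{33}=\frac x{1+x},\qquad P_{13}^2=\frac x{(1+x)^2}.$$

The case of the second constraint is symmetric. If both are saturated, then

$$P_{11}=\frac{1+x}{1+2x},\qquad P_{33}=\frac{2x}{1+2x},\qquad P_{13}^2=\frac{x}{(1+2x)^2}.$$

Appendix B gives $\pi_2\ge0.2$ and $\pi_1+\pi_2\ge\frac23$. For $\frac12\le x\le x_1$ it follows that

$$\Lambda_1-\Lambda_3=\pi_1\frac{2x-1}{2(1+x)}-\pi_2\frac{1-x}{1+2x}\le0.03,\tag{12}$$

$$B_{13}=\frac{\pi_1x}{2(1+x)^2}+\frac{\pi_2x}{(1+2x)^2}\ge\frac2{27}.$$

The quadratic form of $\Delta I-B$ is

$$\sum_S\Lambda_Sy_S^2+\sum_{S<S'}B_{SS'}(y_S-y_{S'})^2 .$$

Drop the term containing $B_{12}$ and minimize over $y_1$ and $y_2$. What remains is $y_3^2$ times

$$\frac{2\Lambda_1B_{13}}{\Lambda_1+B_{13}}+\Lambda_3\ \ge\ 2\Lambda_1\Big(\frac{2/27}{0.03+2/27}-x\Big)\ >\ 0 .$$

Hence $R<1$, and Theorem 1(a) gives solutions for all $\alpha<\alpha_{RS}$.

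### C. Large couplings do not help

It remains to contradict (9) for general $\rho$. Let $\sigma^2=1-\rho_3^2$ and

$$f=1-\frac\sigma5\operatorname{sgn}Z_3 .$$

The variable $Z_3$ is symmetric and is independent of each of $Z_1$ and $Z_2$. Thus $\mathbb Ef=1$ and $\mathbb EfZ_1=\mathbb EfZ_2=0$. We use four estimates.

- The sharp Khintchine inequality [17] gives $\mathbb E|Z_3|\ge\sigma/\sqrt2$.
- Since $a_+\ge\max(-g_1,-g_2,g_3)-g_3$, we have $\mathbb Ev_3\ge\dfrac{x}{1+x}\cdot\dfrac{3}{2\sqrt\pi}$.
- Since $\Lambda_3<0$, we have $\Delta<\mathbb EP_{33}\le2x\theta_3$.
- By (12) and $\Lambda_3\ge-2x\Lambda_1$, we have $-\Lambda_3\le\dfrac{2x}{1+2x}(\Lambda_1-\Lambda_3)\le0.03x$.

Also $1-\rho_3\le\sigma^2$ and $\|f\|_2-1\le\sigma^2/50$. Dividing (9) by $x\theta_3$ and using $\Lambda_1>0$, we obtain

$$-0.03\,\sigma^2<\Big(\frac1{25}-\frac{3}{10\sqrt{2\pi}\,(1+x)}\Big)\sigma^2\le-0.033\,\sigma^2 .$$

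This is impossible, which proves Theorem 2. ∎

The one-step values of [8] agree with the exact capacities in all the digits quoted there, but no symmetry breaking is needed to obtain them. We do not recover the RS values of [8]. In model II it is essential to let the overlaps differ, since the uniform $\theta$ in (3) gives only the upper bound $12/5$.

## V. Many colours

**Theorem 3.** *Consider model II at $\kappa=0$. As $k\to\infty$, we have $\alpha_{RS}\sim k/(2\ln k)$ and $R\to1$, while $\Gamma>1$ for all large $k$.*

*Consequently, solutions exist up to the loading $(1-o(1))\,k/(2\ln k)$. However, for every large $k$ there is a loading strictly below $\alpha_{RS}$ at which, for small $\delta$, there is w.h.p. no $\delta$-spread solution.*

*Proof.* By (4),

$$\theta_S^2\Delta=\mathbb E\Big(\sum_{j\in S}u_j\Big)^2.\tag{13}$$

Write $\theta_s$ for the weight of a set of size $s$. The $u_j$ are non-negative and exchangeable, so $1\le\theta_{s+1}/\theta_s\le1+1/s$. We have $A\Theta^{-1}A^{\mathsf T}=d(I+\tau\mathbf 1\mathbf 1^{\mathsf T})$, where

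$$d=\sum_{S\ni1,\ S\not\ni2}\theta_S^{-1},\qquad d\tau=\sum_{S\ni1,2}\theta_S^{-1}.$$

It follows that $\frac12\le\tau\le1$.

By (2), we may write $-(Ag)_j=2^{k/2-1}(z_0+z_j)$ with independent standard Gaussians $z_0,\dots,z_k$. For $\tilde u=2^{1-k/2}d\,u$, the Kuhn-Tucker conditions become

$$\tilde u_j=(z_j-L)_+,\qquad L+z_0=\tau\sum_j\tilde u_j.$$

For fixed $\epsilon>0$, the sum $\sum_j(z_j-(1-\epsilon)\sqrt{2\ln k})_+$ exceeds a positive power of $k$ with probability tending to one. Also $L<\max_jz_j$ whenever $\tilde u\ne0$. Hence, in probability,

$$L\sim\tau\sum_j\tilde u_j\sim\sqrt{2\ln k},\qquad\max_j\tilde u_j=o(\sqrt{\ln k}).$$

The bound $\sum\tilde u_j\le2(z_0+\max_jz_j)_+$ extends the estimates for $\tilde u$ to $L^2$. Thus $\mathbb E\sum u_j^2=o\big(\mathbb E(\sum u_j)^2\big)$, and the number $V$ of saturated constraints tends to infinity in probability.

Let $G$ be the inverse of the saturated block of $I+\tau\mathbf 1\mathbf 1^{\mathsf T}$, extended by zeros. Then

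$$P_{SS}=\frac{\mathbf 1_S^{\mathsf T}G\mathbf 1_S}{d\,\theta_S},\qquad\operatorname{tr}G\ge V-1,\qquad\mathbf 1^{\mathsf T}G\mathbf 1=\frac V{1+\tau V}\le2 .$$

By exchangeability, for $|S|=s$,

$$\mathbb E\,\mathbf 1_S^{\mathsf T}G\mathbf 1_S=\frac{s(k-s)\,\mathbb E\operatorname{tr}G+s(s-1)\,\mathbb E\,\mathbf 1^{\mathsf T}G\mathbf 1}{k(k-1)}.$$

Put $y=s/k$. Together with (13), this gives

$$\theta_S\propto\sqrt{y(y+\epsilon_1)},\qquad\mathbb EP_{SS}\propto(1+\epsilon_2-y)\sqrt{\frac y{y+\epsilon_1}},\tag{14}$$

where $\epsilon_1,\epsilon_2\ge0$ tend to zero and the constants of proportionality do not depend on $S$.

*The ratio $\Gamma$.* For large $k$, the two functions in (14) are bounded by $2$. On $[\frac14,\frac34]$ the first has derivative at least $1$, and the second has derivative at most $-\frac12$. For a uniformly random type $S$, the variable $y$ has variance asymptotic to $1/(4k)$, and it leaves this interval with exponentially small probability. Hence $\theta_S$ and $\mathbb EP_{SS}$ have negative covariance. By (6),

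$$\Delta=\sum_S\theta_S\mathbb EP_{SS}<\frac1n\sum_S\mathbb EP_{SS}=\Gamma\Delta .$$

*The value of $\Delta$.* Since $\theta_k/\theta_1\le k$, the sums defining $d$ and $d\tau$ are dominated by $y$ near $\frac12$. Thus $\tau\to1$ and $d\theta_k\sim2^{k-1}$. Applying (13) to the full set gives $\Delta\sim2^{1-k}\ln k$. This is the stated behaviour of $\alpha_{RS}$.

*The ratio $R$.* By (14), the rows of $B$ with $|y-\frac12|\le\epsilon$ have sums at most $(1+2\epsilon+o(1))\Delta$. Moreover $P_{SS}\le k^22^{2-k}$ and $P_{SS'}^2\le P_{SS}P_{S'S'}$. The remaining rows and columns therefore have Frobenius norm $O(k^42^{-k}e^{-\epsilon^2k})=o(\Delta)$. Hence $\limsup R\le1$, while $R\ge\Gamma>1$.

The consequences follow from Theorem 1(a) and (c). ∎

## VI. Concluding remarks

For a perceptron on several spheres, the RS capacity is attained whenever $R\le1$. This condition is weaker than non-negativity of the multipliers, and the two-colour model II at small stability lies between the two. Both models of [8] are thereby solved exactly at every $\kappa\ge0$.

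By (2), the aligning fields of model I have the covariance of the score differences of a $2^k$-state Potts perceptron. This accounts for the agreement with the four-state value of [18] that was noticed in [8].

The capacity of model II is unbounded in $k$, but this reflects the ambiguity of its outputs. With Gaussian fields a given output is admissible with probability $1/(k+1)$. Counting $\log_2(k+1)$ bits per pattern instead of $k$ turns the loading in Theorem 3 into $1/(2\ln2)$ bits per coupling.

Three points remain open. Theorem 1 does not decide the case $\Gamma\le1<R$. We have not found the smallest number of colours for which the RS formula fails. Finally, for model II with more than two colours we have not excluded that a few large couplings raise the capacity.

## Appendix A: Proofs of the comparison lemmas

*Proof of Lemma 1.* The tail bound is the bounded-differences inequality, applied to the $p$ patterns.

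For the expectation, replace $\mathcal J$ by an $\epsilon$-net of at most $(3/\epsilon)^{nN}$ of its points. Since $\mathbb E\|X_S\|\le C\sqrt N$ in both ensembles, this changes $\mathbb Ee$ by at most $C\epsilon$. Next replace the minimum by

$$-\frac1{bp}\ln\sum_Je^{-bpE_\ell(J)},$$

at a cost of at most $Cb^{-1}\ln(3/\epsilon)$.

Now exchange the vectors $x_i^\mu$, $i\notin I$, one at a time, finishing each pattern before starting the next. Their first two moments agree with the Gaussian ones.

Let $\langle\cdot\rangle_\mu$ be the Gibbs average with pattern $\mu$ removed. Since $\ell$ is bounded, the full Gibbs weights are at most $C(b)$ times the weights of $\langle\cdot\rangle_\mu$. The third derivatives of the logarithm with respect to $x_i^\mu$ are therefore bounded by $C(b)\sum_S\langle|J_{iS}|^3\rangle_\mu$. This bound does not depend on pattern $\mu$, and its sum over $i\notin I$ is at most $C(b)\delta$.

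By Taylor's formula the total change is at most $C(b)\delta$. Choose first $\epsilon$, then $b$, and then $\delta$. ∎

*Proof of Lemma 2.* At most $m=\lceil n/\delta^2\rceil$ sites carry a coupling larger than $\delta$ in absolute value, and there are at most $N^m$ sets $I$ of this size. By Lemma 1 and a union bound, it suffices to prove the first assertion for one fixed $I$, with Gaussian patterns outside $I$ and no restriction on the size of the couplings.

By a finite net we may also fix the couplings on $I$ and the norms $\rho_S$ of the remaining parts. We condition on the fields $Z^\mu$ produced by $I$. From now on $X_S$ and $J_S$ refer to the sites outside $I$.

We use Gordon's inequality [5] in the following form. Let $Y$ and $Y'$ be continuous centred Gaussian processes on a product of two compact sets. Suppose that $\operatorname{Cov}Y\ge\operatorname{Cov}Y'$ at every pair of indices, with equality when the first indices agree. Then $\min\max(Y-c)$ stochastically dominates $\min\max(Y'-c)$ for every continuous deterministic $c$. The minimum is over the first index.

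Let the first index be $(J,h)$, with $h$ in a compact set $\mathcal H\subset\mathbb R^{p\times n}$. Let the second be $(u_S)$, with $u_S\in\mathbb R^p$ and $|u_S|\le1$. Take $c=\sum_S\langle u_S,h_S\rangle$ and

$$Y=\sum_S\big[\langle u_S,X_SJ_S\rangle+\gamma_S\rho_S|u_S|\big],\qquad Y'=\sum_S\big[\rho_S\langle u_S,g_S\rangle+|u_S|\langle z_S,J_S\rangle\big],$$

where $\gamma_S$, $g_S$ and $z_S$ are independent standard Gaussians of the appropriate dimensions. The difference of the covariances is

$$\sum_S\big(\rho_S^2-\langle J_S,J_S'\rangle\big)\big(|u_S||u_S'|-\langle u_S,u_S'\rangle\big)\ge0.$$

Restricting to the event that all $\gamma_S\le0$, we obtain

$$\mathbb P\big(\exists J:\ (X_SJ_S)_S\in\mathcal H\big)\le2^n\,\mathbb P\big(\exists h\in\mathcal H:\ |h_S-\rho_Sg_S|\le\rho_S|z_S|\text{ for all }S\big).$$

By exhaustion this also holds for $\mathcal H=\{h:\ p^{-1}\sum_\mu\ell(Z^\mu+h^\mu)\le t\}$.

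By the law of large numbers, $|z_S|^2/p\to1/\beta$ and the empirical law of $(Z^\mu,g^\mu)$ converges. Suppose that the probability on the right does not tend to zero. Then a subsequential limit of the empirical laws of $(Z^\mu,g^\mu,h^\mu-\rho g^\mu)$ gives an element of $\mathcal M_\beta$ with $\mathbb E\ell\le t$. This proves the first assertion. The second is the case $I=\emptyset$. ∎

## Appendix B: Integrals for model II

Let $k=2$, $\kappa=0$ and $\phi_0=\arctan\big(\sqrt3/(1+2x)\big)$. In the polar coordinates of Sec. IV A, we have $a=\sqrt2\,r\cos(|\phi|-\pi/6)$. Both constraints are saturated for $|\phi|<\phi_0$, and exactly one is saturated for $\phi_0<|\phi|<2\pi/3$.

Thus $\pi_2=\phi_0/\pi$ and $\pi_1+\pi_2=\frac23$. Both probabilities increase with $\kappa$, and $\phi_0/\pi>0.2$ for $x\le x_1$.

Put

$$O=\frac2{\pi(1+x)^2}\Big[\frac{2\pi}3-\phi_0-\frac12\sin\Big(2\phi_0-\frac\pi3\Big)\Big].$$

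Integration over the sectors gives

$$\mathbb EU^2=O+\frac{3(2\phi_0+\sin2\phi_0)}{\pi(1+2x)^2},\qquad\mathbb EW^2=O+\frac{2\phi_0-\sin2\phi_0}\pi,$$

$$\mathbb E\,W(|D|-W)=\frac1{\pi(1+x)}\Big[\frac{2\pi}3-\phi_0+\frac{\sqrt3}2+\cos\Big(2\phi_0-\frac\pi6\Big)\Big]-O .$$

At $x=0.628$ we find $\phi_0=0.65477$ and $O=0.31465$. The three expectations are $0.74161$, $0.42398$ and $0.27434$. Hence $\omega=0.5717$ and $\zeta=0.3699$, which gives (11).

The root of (10) is $x=0.6267$. It gives $\Delta=0.2919$ and $\alpha_c^{\rm II}=2.284$.
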